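\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Soft}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{One Attention Head for Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tire, Zhang, Taga and Oymak showed that linear-attention transformers emulate
gradient descent, the Arrow--Hurwicz method, ISTA and projected gradient descent
on quadratic programs. We give a simpler proof. When the tokens are the rows of
the KKT matrix, the attention scores are the KKT residuals, so a single
computation serves all four algorithms. A Lipschitz bound handles the feedback
loop for the $\ell_1$ constraint, and one estimate gives convergence. We recover
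the original statements in full except for one clause, which is false: under the
stated step sizes, Arrow--Hurwicz can cycle. We prove its convergence under a
corrected condition, and we show that changing one value matrix restores
convergence on the whole original range.
\end{abstract}

\section{Introduction}

A convex quadratic program (QP) has the form
\[
\min_x\ \tfrac12x^\top Ax+b^\top x\quad\text{subject to}\quad Cx\preceq d,
\]
and its sparse variants use an $\ell_1$ penalty or an $\ell_1$ budget. The main
theoretical result of Tire et al.\ \cite{tire}, their Propositions 3.1--3.4, is
that transformers with fixed weights run a first-order solver for each of four
such programs. Their proof uses two token layouts and computes four attention
heads separately. It analyzes a threshold loop through active sets and
breakpoints, and it leaves convergence to standard theory.

We ask: \emph{how much of this work is needed if the four programs are treated
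as one?} Each solver evaluates the affine part of the optimality conditions and
then applies a proximal map. We therefore tokenize that affine map, and keep the
primal and dual variables together in one token. This yields the following.
\begin{itemize}
\item \textbf{One construction.} A single matrix product (Lemma~\ref{lem:head})
replaces the four head computations. Every block has one head, and no mask or
transfer between a primal and a dual token is needed.
\item \textbf{Short, complete analysis.} The threshold loop needs no active
sets. Convergence of all four solvers follows from one estimate
(Lemma~\ref{lem:conv}), which we prove in full.
\item \textbf{A correction.} The convergence clause of
\cite[Proposition~3.2]{tire} fails in dimension one. We give the counterexample
and two repairs. One keeps the iteration, and the other keeps the step sizes.
\end{itemize}
Our propositions are numbered as in \cite{tire}. The experiments and the
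portfolio model of that paper are outside our scope.

\section{Related Work}

\paragraph{Transformers as Iterative Solvers.}
Linear attention performs gradient steps for in-context regression \cite{oswald},
and attention followed by a ReLU network performs proximal steps for the Lasso
\cite{bai}. Looped transformers carry out matrix arithmetic \cite{giannou}.
Ma, Gao and Ng \cite{ma} approximate conjugate gradients with tokens that hold a
matrix row and a one-hot index, and they store the iterate in separate
coordinates. Our closest source is \cite{tire}. From it we take the indexed row
tokens, the head for $Ax+b$ (which ours extends to the KKT matrix), the
soft-thresholding network and the threshold loop. That projection onto the
$\ell_1$-ball is a soft threshold is well known \cite{duchi}.

\paragraph{Primal--Dual Methods.}
Arrow--Hurwicz iterations are known to fail in general and to converge under
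strong convexity with restricted steps \cite{he}. For equality constraints,
Alghunaim and Sayed \cite{alghunaim} prove convergence when $\gamma<1/L$ and
$\eta\|C\|_2^2\le\lambda_{\min}(A)$, in the notation below. Our corrected
condition is of this type. Our second repair implements the algorithm of Loris
and Verhoeven \cite{lv}, and both its step-size range and the norm used to
analyze it are theirs. The convergence proofs follow the classical Fej\'er
argument \cite[Chapter~5]{bc}. Our contribution is the common construction, the
shorter analysis and the correction.

\section{Theoretical Results}

\subsection{Problem Setup}

\paragraph{Notation.}
Throughout, $A\in\R^{n\times n}$ is symmetric positive semidefinite,
$L=\lambda_{\max}(A)$, $C\in\R^{m\times n}$, and $\gamma,\eta>0$. We write
$[\cdot]_+$ for the entrywise positive part and
$\prox_\phi(y)=\arg\min_x\{\frac12\|x-y\|_2^2+\phi(x)\}$. Soft-thresholding is
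$\Soft_\theta(y)=\operatorname{sign}(y)\odot[\,|y|-\theta]_+
=\prox_{\theta\|\cdot\|_1}(y)$.

\paragraph{Programs and algorithms.}
All four programs minimize $F(x)=\frac12x^\top Ax+b^\top x+\psi(x)$ subject to
$Cx\preceq d$, with $\psi$ and $m$ as in Table~\ref{tab}. Put
$g(x,\lambda)=Ax+C^\top\lambda+b$. All four algorithms are the iteration
\begin{equation}\label{eq:iter}
x_{k+1}=\prox_{\gamma\psi}\big(x_k-\gamma g(x_k,\lambda_k)\big),\qquad
\lambda_{k+1}=\big[\lambda_k+\eta(Cx_{k+1}-d)\big]_+,
\end{equation}
where $\lambda$ is absent if $m=0$. Its fixed points are the solutions of
\[
-g(x,\lambda)\in\partial\psi(x),\qquad \lambda\succeq0,\qquad Cx\preceq d,
\qquad \lambda^\top(Cx-d)=0 .
\]
These are the minimizers when $m=0$, and the KKT points for (LC). Every minimizer
of (LC) has a multiplier, since the constraints are affine. The convergence
statements assume, as they must, that a minimizer exists. This is automatic for
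(C), and for any feasible program with $A\succ0$.

\begin{table}[ht]
\centering\small
\caption{Four instances of \eqref{eq:iter}. Here $\mu,B>0$, and each block has
one head.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Program & $\psi$ & $m$ & Architecture & Algorithm\\
\midrule
(U) & $0$ & $0$ & primal block & gradient descent\\
(LC) & $0$ & any & primal block, dual block, ReLU & Arrow--Hurwicz\\
(R) & $\mu\|x\|_1$ & $0$ & primal block, FFN & ISTA\\
(C) & indicator of $\{\|x\|_1\le B\}$ & $0$ & primal block, looped FFN
 & projected gradient\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Tokens and attention.}
Tokens are the rows of a matrix $Z$. An attention block is the map
$Z\mapsto Z+(ZW_Q)(ZW_K)^\top(ZW_V)$, with the output projection absorbed into
$W_V$. As in \cite{tire}, a feed-forward network (FFN) replaces designated
coordinates of a token by its output. With $N=n+m$, set
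\[
K=\begin{bmatrix}A&C^\top&b\\ C&0&-d\end{bmatrix},\qquad
z=\begin{bmatrix}x\\ \lambda\\ 1\end{bmatrix},\qquad
Z=\begin{bmatrix}K&I_N&0\\ 0&0&z^\top\end{bmatrix},\qquad\text{so that}\quad
Kz=\begin{bmatrix}g(x,\lambda)\\ Cx-d\end{bmatrix}.
\]
Thus there are $N$ data tokens and one state token, each with three slots.

\begin{lemma}\label{lem:head}
Let $W_Q$ select the third slot and $W_K$ the first. Let $W_V$ write into the
third slot, with value $v_j\in\R^{N+1}$ at data token $j$. Then the block fixes
every data token and maps $z$ to $z+\sum_{j=1}^N(Kz)_j\,v_j$.
\end{lemma}
\begin{proof}
The score matrix is
\[
(ZW_Q)(ZW_K)^\top
=\begin{bmatrix}0\\ z^\top\end{bmatrix}\begin{bmatrix}K^\top&0\end{bmatrix}
=\begin{bmatrix}0&0\\ (Kz)^\top&0\end{bmatrix}.\qedhere
\]
\end{proof}

The second slot identifies the token, so any prescribed values $v_j$ come from a
$W_V$ that is independent of the data. We use two choices, with unlisted values
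equal to zero:
\begin{align*}
\text{\emph{primal block}:}&\quad v_j=-\gamma e_j\ \ (j\le n),
 &&\text{which gives }x\leftarrow x-\gamma g(x,\lambda);\\
\text{\emph{dual block}:}&\quad v_j=\eta e_j\ \ (n<j\le N),
 &&\text{which gives }\lambda\leftarrow\lambda+\eta(Cx-d).
\end{align*}
Each nonlinearity below acts on the third slot and sends $0$ to $0$. The data
tokens therefore never change, and the blocks can be repeated.

\begin{lemma}\label{lem:conv}
Suppose that \eqref{eq:iter} has a fixed point and that
\begin{equation}\label{eq:step}
\gamma A^2+\eta\,C^\top C\preceq2\rho A\qquad\text{for some }\rho\in(0,1).
\end{equation}
Then the iterates converge to a fixed point from every initial point.
\end{lemma}

The proof is in Appendix~\ref{app:conv}. Since $A^2\preceq LA$, condition
\eqref{eq:step} holds whenever $m=0$ and $\gamma L<2$.

\subsection{Unconstrained QP via the Primal Block}

\begin{proposition}
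One linear-attention head with a residual connection realizes
$x_{k+1}=x_k-\gamma(Ax_k+b)$. If $A\succ0$ and $0<\gamma<2/L$, then $x_k$
converges linearly to $x^\star=-A^{-1}b$.
\end{proposition}
\begin{proof}[Construction]
Take the primal block with $m=0$. Then
$x_k-x^\star=(I-\gamma A)^k(x_0-x^\star)$, and $\|I-\gamma A\|_2<1$.
\end{proof}

\subsection{Linearly Constrained QP via the Primal and Dual Blocks}

Proposition 3.2 of \cite{tire} asserts that Arrow--Hurwicz converges on every
feasible instance when
\begin{equation}\label{eq:orig}
0<\gamma<2/L,\qquad \eta\gamma\|C\|_2^2<1 .
\end{equation}
This is false. Minimize $\frac12x^2-5x$ subject to $x\le4$, with $\gamma=8/5$ and
$\eta=1/2$. Here $L=\|C\|_2=1$, so \eqref{eq:orig} holds, and the KKT point is
$(x,\lambda)=(4,1)$. Yet the iteration
\[
x_{k+1}=x_k-\tfrac85(x_k+\lambda_k-5),\qquad
\lambda_{k+1}=\big[\lambda_k+\tfrac12(x_{k+1}-4)\big]_+
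\]
cycles: $(0,0)\mapsto(8,2)\mapsto(0,0)$. Part (a) below is the emulation claim of
\cite{tire}, and parts (b) and (c) replace the convergence claim.

\begin{proposition}\label{prop:LC}
Consider \textup{(LC)}, and assume in \textup{(b)} and \textup{(c)} that it has a
minimizer.
\begin{enumerate}
\item[(a)] Two single-head attention blocks followed by a ReLU realize
\[
x_{k+1}=x_k-\gamma(Ax_k+b+C^\top\lambda_k),\qquad
\lambda_{k+1}=\big[\lambda_k+\eta(Cx_{k+1}-d)\big]_+ .
\]
\item[(b)] These iterates converge to a KKT point under \eqref{eq:step}, and in
particular if $A\succ0$ and $\gamma L+\eta\|C\|_2^2/\lambda_{\min}(A)<2$.
\item[(c)] With a different $W_V$ in the second block, the dual update becomes
\[
\lambda_{k+1}=\Big[\lambda_k+
\eta\Big(C\big(x_{k+1}-\gamma g(x_{k+1},\lambda_k)\big)-d\Big)\Big]_+ ,
\]
and the iterates converge to a KKT point under \eqref{eq:orig}, even for
singular $A$.
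\end{enumerate}
\end{proposition}
\begin{proof}[Construction]
(a) Apply the primal block, then the dual block, then a ReLU on $\lambda$.

(b) Use Lemma~\ref{lem:conv}, together with $A^2\preceq LA$ and
$C^\top C\preceq\|C\|_2^2A/\lambda_{\min}(A)$.

(c) The $\lambda$-coordinates of row $j$ of $K$ form column $j$ of $C$ if
$j\le n$, and vanish otherwise. Let $W_V$ subtract $\eta\gamma$ times these
coordinates from the $\lambda$-coordinates of $v_j$. By Lemma~\ref{lem:head}, this
adds $-\eta\gamma\,Cg(x,\lambda)$ to the dual step, as required.
Appendix~\ref{app:lv} proves convergence.
\end{proof}

\subsection{Sparse QPs via the Primal Block and One FFN}

For $\theta\ge0$, take the two-layer ReLU network with the $2n$ hidden units
$[y_i-\theta]_+$ and $[-y_i-\theta]_+$. At most one unit of each pair is nonzero.
Hence the pairwise differences give $\Soft_\theta(y)$, and the sum of all units is
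\[
s(\theta):=\|\Soft_\theta(y)\|_1=\sum_{i=1}^n\big[\,|y_i|-\theta\big]_+ .
\]

\begin{proposition}
The primal block followed by this FFN with $\theta=\gamma\mu$ realizes the ISTA
step $x_{k+1}=\Soft_{\gamma\mu}(x_k-\gamma(Ax_k+b))$. If $0<\gamma<2/L$, and so in
particular if $0<\gamma\le1/L$, then $F(x_k)$ decreases and $x_k$ converges to a
minimizer of \textup{(R)}.
\end{proposition}
\begin{proof}[Construction]
The composition is \eqref{eq:iter} with $\psi=\mu\|\cdot\|_1$, so
Lemma~\ref{lem:conv} gives convergence. For descent, let $\delta=x_{k+1}-x_k$.
Since $-\delta/\gamma-(Ax_k+b)\in\partial\psi(x_{k+1})$,
\[
F(x_{k+1})-F(x_k)
=\psi(x_{k+1})-\psi(x_k)+\ip{Ax_k+b}{\delta}+\tfrac12\ip{A\delta}{\delta}
\le-\Big(\frac1\gamma-\frac L2\Big)\|\delta\|_2^2 .\qedhere
\]
\end{proof}

\begin{proposition}
Let $y=x_k-\gamma(Ax_k+b)$ be the output of the primal block. Run the same FFN in
the scalar loop
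\[
\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta\,[s(\theta_t)-B]_+,\qquad
0<\eta\le1/n .
\]
Then $\theta_t$ has a limit $\theta^\star$, and $x_{k+1}=\Soft_{\theta^\star}(y)$
is the Euclidean projection of $y$ onto $\{\|x\|_1\le B\}$. If $0<\gamma<2/L$, and
so in particular if $0<\gamma\le1/L$, then $x_k$ converges to a minimizer of
\textup{(C)}.
\end{proposition}
\begin{proof}[Construction]
If $\|y\|_1\le B$, then $\theta_t\equiv0$ and $x_{k+1}=y$. Otherwise $s(0)>B$. The
function $s$ is $n$-Lipschitz, so $s(\theta_t)\ge B$ implies
\[
s(\theta_{t+1})\ge s(\theta_t)-n\eta\,\big(s(\theta_t)-B\big)\ge B .
\]
Thus $s(\theta_t)\ge B>0$ for all $t$, which keeps the nondecreasing sequence
$\theta_t$ below $\|y\|_\infty$. It therefore converges. Its increments tend to
zero, so $s(\theta^\star)=B$.

Now $x_{k+1}$ minimizes $\frac12\|x-y\|_2^2+\theta^\star\|x\|_1$, and among points
of the ball it maximizes the second term. So among those points it minimizes the
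first term, and it is the projection. Lemma~\ref{lem:conv} gives convergence.
\end{proof}

\paragraph{Remark on the layout.}
Our tokens have width $3N+2$. If only the state token is updated and it attends
only to data tokens, as in \cite[Proposition~3.1]{tire}, then $z$ can share the
first slot. The width is then $2N+1$, which for $m=0$ equals that of \cite{tire}.
For (LC), our tokens list the entries of $C$ both by rows and by columns. If only
rows are allowed, delete $C^\top$ from $K$ and add the head of \cite{tire} with
query $\lambda$, constraint indices as keys and rows of $C$ as values. It returns
$C^\top\lambda$, so parts (a) and (b) of Proposition~\ref{prop:LC} still hold,
with two heads in the first block as in \cite{tire}.

\section{Conclusion}

Once the KKT matrix is tokenized, attention computes the same scores for all four
solvers, and only the values and the proximal map vary. This proves every
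emulation claim of \cite{tire} and its convergence claims for (U), (R) and (C).
The convergence claim for (LC) needs either smaller steps or a different value
matrix. We do not claim that \eqref{eq:step} is necessary for the unmodified
iteration.

\appendix
\section{Convergence Proofs for Section 3}

We use two textbook facts about $P=\prox_\phi$ for a closed proper convex $\phi$,
including $P=[\cdot]_+$ \cite{bc}. The map $P$ is continuous, and, because
$y-Py\in\partial\phi(Py)$ and $\partial\phi$ is monotone,
\begin{equation}\label{eq:mono}
\ip{(y-Py)-(y'-Py')}{Py-Py'}\ge0\qquad\text{for all }y,y'.
\end{equation}

\paragraph{Fej\'er's criterion.}
Let $T$ be a continuous self-map of a finite-dimensional space with inner product
$\ip{\cdot}{\cdot}_H$, and suppose that $T$ has a fixed point. Suppose also that,
for some $\rho<1$, every $\xi$ and every fixed point $\xi^\star$,
\begin{equation}\label{eq:fejer}
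2\ip{T\xi-\xi}{T\xi-\xi^\star}_H\le\rho\,\|T\xi-\xi\|_H^2 .
\end{equation}
Then every orbit converges to a fixed point. Indeed, \eqref{eq:fejer} rearranges
to
\[
\|T\xi-\xi^\star\|_H^2\le\|\xi-\xi^\star\|_H^2-(1-\rho)\|T\xi-\xi\|_H^2 .
\]
So the orbit is bounded and its steps tend to zero. By continuity, it has a
cluster point that is fixed. The distance to that point is nonincreasing, and
hence tends to zero.

Below, $(x^+,\lambda^+)=T(x,\lambda)$, the pair $(x^\star,\lambda^\star)$ is any
fixed point, and
\[
(\delta,\varepsilon)=(x^+-x,\ \lambda^+-\lambda),\qquad
(u,w)=(x^+-x^\star,\ \lambda^+-\lambda^\star).
\]

\subsection{Full Proof of Lemma~\ref{lem:conv}}\label{app:conv}

Let $T$ be one step of \eqref{eq:iter}, and let
$\|(x,\lambda)\|_H^2=\|x\|_2^2/\gamma+\|\lambda\|_2^2/\eta$. Apply \eqref{eq:mono}
to each of the two updates and its counterpart at the fixed point:
\[
\tfrac1\gamma\ip{\delta}{u}\le-\ip{A(u-\delta)}{u}-\ip{Cu}{w-\varepsilon},
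\qquad
\tfrac1\eta\ip{\varepsilon}{w}\le\ip{Cu}{w}.
\]
Add these, then use Young's inequality and \eqref{eq:step}:
\begin{align*}
2\ip{(\delta,\varepsilon)}{(u,w)}_H
&\le2\ip{Au}{\delta}+2\ip{Cu}{\varepsilon}-2\ip{Au}{u}\\
&\le\rho\|(\delta,\varepsilon)\|_H^2
 +\tfrac1\rho\big(\gamma\|Au\|_2^2+\eta\|Cu\|_2^2\big)-2\ip{Au}{u}
\ \le\ \rho\|(\delta,\varepsilon)\|_H^2 .
\end{align*}
This is \eqref{eq:fejer}. \qed

\subsection{Full Proof of Convergence in Proposition~\ref{prop:LC}(c)}
\label{app:lv}

The pairs $(x_{k+1},\lambda_k)$ form an orbit of the Loris--Verhoeven map $T$
given by
\[
\lambda^+=\big[\lambda+\eta\big(C(x-\gamma g(x,\lambda))-d\big)\big]_+,\qquad
x^+=x-\gamma g(x,\lambda^+).
\]
Its fixed points are the KKT points. By \eqref{eq:orig}, the matrix
$G=\eta^{-1}I-\gamma CC^\top$ is positive definite, so we may take
$\|(x,\lambda)\|_H^2=\|x\|_2^2/\gamma+\ip{G\lambda}{\lambda}$. Note that
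$x-\gamma g(x,\lambda)=x^++\gamma C^\top\varepsilon$. The primal update, and
\eqref{eq:mono} for the dual update, now give
\[
\tfrac1\gamma\ip{\delta}{u}=-\ip{A(u-\delta)}{u}-\ip{Cu}{w},\qquad
\ip{G\varepsilon}{w}\le\ip{Cu}{w}.
\]
Add these and use $\ip{A(2u-\delta)}{2u-\delta}\ge0$:
\[
2\ip{(\delta,\varepsilon)}{(u,w)}_H\le2\ip{A\delta}{u}-2\ip{Au}{u}
\le\tfrac12\ip{A\delta}{\delta}
\le\tfrac{\gamma L}{2}\|(\delta,\varepsilon)\|_H^2 .
\]
This is \eqref{eq:fejer} with $\rho=\gamma L/2<1$. \qed

\end{document}
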